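# Polylogarithmic-Size Disjunctive Characterizations, up to an Integrality Tolerance, for Mixed-Integer Linear Programs with Few Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Küçükyavuz and Sen describe the convex hull of a mixed-integer linear program (MILP) with $p$ integer variables in $[0,u]$ by a disjunction with at least $(u/2)^p$ terms. We show that this dependence on $u$ drops exponentially once an integrality tolerance is allowed. For fixed $p$ and $\varepsilon>0$, every feasible MILP with $m$ inequalities and arbitrary real data has a lifted relaxation with $O(m\log^c u)$ inequalities that lies between its convex hull and the closed convex hull of its solutions with tolerance $\varepsilon$. The exponent $c$ is absolute. If the integer-variable parts of the vertices and edge directions of the linear relaxation have bounded denominators and entries, respectively, then size $m(\log u)^{O(p)}$ gives the convex hull exactly. For integer data, both results extend to unbounded variables. Finally, we show that a positive power of $\log u$ is necessary, even for one integer variable and tolerance $1/4$.

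*Key words:* Mixed-integer programming, disjunctive programming, convex hull, extended formulations, integrality tolerance.

## 1. Introduction

General integer variables are common in mixed-integer linear programming. Solvers accept wide ranges for them, and declare a point feasible when each is within a small tolerance of an integer. Convexification theory handles wide ranges less well. A bound $u$ takes only $\log u$ bits to write, yet the general disjunctive descriptions of the convex hull grow with $u$ itself.

For binary variables, the hull is obtained by sequential convexification (Balas 1979) or by the reformulation-linearization technique (RLT) of Sherali and Adams (1990). Adams and Sherali (2005) extend RLT to general integers, with one multiplier for each integer assignment. Chen et al. (2011, Theorem 1) give the disjunctive counterpart: they cover the range of the $p$ integer variables by unit boxes, convexify each box, and take the hull of the union. Both descriptions have on the order of $u^p$ pieces for fixed $p$. Jörg (2007), Del Pia and Weismantel (2012) and Dash et al. (2014) obtain finiteness from richer disjunctions, the latter two without boundedness, but their results do not make the description of the whole hull small.

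Small descriptions are known under further restrictions. Hildebrand et al. (2015) compute the hull in polynomial time when the total dimension is fixed, or when $p$ is fixed and the relaxation is given by its vertices. They also show that one integer variable can produce exponentially many facets. Bhardwaj and Narayanan (2026) give compact formulations of the split closure for certain systems with two integer variables. For general systems, Cevallos et al. (2018) give small formulations whose error is a prescribed fraction of the width of the hull, so that the absolute error may grow with $u$.

We fix the number of integer variables, allow any number of continuous ones, and study three questions for feasible problems:

- If an integrality tolerance is accepted, can $u^p$ be replaced by a power of $\log u$, with no assumption on the data?
- When does a description of polylogarithmic size give the convex hull exactly?
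- Can the dependence on $u$ be removed while the size stays polynomial in the number of constraints?

Theorem 1 answers the first question positively, with an exponent independent of both $p$ and the tolerance. Theorem 2 gives a sufficient condition for the second, which covers integer systems with bounded subdeterminants. Theorem 3 answers the third negatively. For unrestricted data, the polylogarithmic bound comes with a tolerance and is not a bound for the exact hull. Our results concern the size of formulations, and we make no claim about the time needed to construct them.

## 2. Relaxations Generated by Multipliers

Write $z=(x,y)\in\mathbb R^p\times\mathbb R^{n-p}$. For real data $A,b$ and a positive integer $u$, let

$$
\begin{aligned}
X_L&=\{z\in\mathbb R^n_+ : Az\le b,\ x_j\le u,\ j=1,\dots,p\},\\
X&=\{z\in X_L: x\in\mathbb Z^p\},\\
X_\varepsilon&=\{z\in X_L:\|x-\zeta\|_\infty\le\varepsilon\text{ for some }\zeta\in\mathbb Z^p\}.
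\end{aligned}\tag{1}
$$

We assume throughout that $X\ne\emptyset$. Let $s_1,\dots,s_m$ be the slack functions of all inequalities defining $X_L$, and let $s_0=1$. Logarithms are binary, constants in $O(\cdot)$ are absolute unless parameters are said to be fixed, and

$$\ell=\max\{16,\ p\lceil\log(u+1)\rceil\},\qquad \lambda=\log\ell/\log\log\ell .$$

A set has a *formulation of size* $r$ if it is the projection of a polyhedron defined by $r$ inequalities and any number of equations. The indicator of a statement $S$ is written $[S]$.

Let $\Omega=\{0,\dots,u\}^p$, and let $\mathcal F$ be the finite-dimensional space of functions on $\Omega\times\mathbb R^{n-p}$ that are affine in $y$ for each $x$. A *multiplier family* $\Phi$ is a finite set of nonnegative functions on $\Omega$ that contains the constant $1$. We write $\Phi^j$ for the family of products of $j$ members, with $\Phi^0=\{1\}$. Define $Q(\Phi)$ as the set of points $(\mathcal L(z_1),\dots,\mathcal L(z_n))$, where $\mathcal L$ is a linear functional on $\mathcal F$ with

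$$\mathcal L(1)=1,\qquad \mathcal L(\varphi s_i)\ge0\quad(\varphi\in\Phi,\ i=0,\dots,m).$$

This is RLT with multipliers $\Phi$, and it is a formulation of size $(m+1)|\Phi|$. Evaluation at a point of $X$ is a feasible functional, so $\operatorname{clconv}(X)\subseteq Q(\Phi)$.

If functions $\psi_j\in\operatorname{cone}(\Phi)$ sum to $1$, then the vectors $\mathcal L(\psi_jz)$ and weights $\mathcal L(\psi_j)$ satisfy the homogenized constraints of $X_L$, as in Balas' formulation of a disjunction. Thus $Q(\Phi)$ imposes many disjunctions on shared variables. The indicators of all points of $\Omega$ give the usual exact description.

For an affine function $s$ that is bounded below on $X_L$, let

$$f_s(x)=\min\{s(x,y):(x,y)\in X_L\}.$$

This function is convex and piecewise linear on a polytope in $[0,u]^p$, and is $+\infty$ elsewhere. We call any function of this form a *value function*. A value function $f$ is *$\Phi$-certified* if there are finitely many affine functions $g_j\le f$ and multipliers $\psi_j\in\operatorname{cone}(\Phi)$ such that, on $\Omega$,

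$$\sum_j\psi_j=1,\qquad \sum_j\psi_jg_j\in\operatorname{cone}(\Phi).$$

A nonnegative value function is certified by every family, using $\psi_1=1$ and $g_1=0$.

PROPOSITION 1. *Let $s$ be affine and nonnegative on $X$. Then $s$ is bounded below on $X_L$. If $f_s$ is $\Phi$-certified, then $s\ge0$ is valid for $Q(\Phi)$.*

*Proof.* A recession direction of $X_L$ has zero $x$-part, so moving along it preserves membership in $X$. Hence $s$ does not decrease along it, which proves the first claim. By Farkas' lemma, each $s-g_j$ is a nonnegative combination of $s_0,\dots,s_m$. Applying $\mathcal L$ to the identity $s=\sum_j\psi_j(s-g_j)+\sum_j\psi_jg_j$ gives $\mathcal L(s)\ge0$. $\square$

EXAMPLE 1. In the example of Cook et al. (1990), as scaled by Chen et al. (2011), the constraints are $0\le y\le x_1$, $y\le x_2$ and $x_1+x_2+2y\le2$. For $s=-y$, the function $f_s$ is the maximum of $g_1=-x_1$, $g_2=-x_2$ and $g_3=(x_1+x_2)/2-1$ on its domain. Take $\psi_1=[x_1=0]$, $\psi_2=[x_1\ge1,\,x_2=0]$ and $\psi_3=[x_1,x_2\ge1]$. Then $\sum_j\psi_jg_j=\psi_3g_3\ge0$, so the family $\{1,\psi_1,\psi_2,\psi_3,\psi_3g_3\}$ yields $y\le0$.

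Different inequalities call for disjunctions centered at different places. In the next section, we build one small family that serves all centers.

## 3. Disjunctions from Approximate Comparisons

We replace the exact comparison of $x$ with a center by a randomized one. The link between communication protocols and formulations is due to Yannakakis (1991) and, for randomized protocols, Faenza et al. (2015). Our comparison may err, so its error bound must itself have a small linear certificate.

The *nonnegative rank* of a function $F(\alpha,\beta)$ is the least number of products $a(\alpha)b(\beta)$, with $a,b\ge0$, that sum to $F$. It is subadditive, and it is submultiplicative under pointwise products. If $F\ge0$ is determined by the transcript of a deterministic $c$-bit protocol between the holders of $\alpha$ and $\beta$, then its nonnegative rank is at most $2^c$.

We use the following known fact. For strings of $N$ bits and $0<\delta<1/2$, there is a list of $(N/\delta)^{O(1)}$ deterministic protocols, each using $O(\log(N/\delta))$ bits, such that for any two distinct strings all but a fraction $\delta$ of the protocols output the first differing position. The randomized protocol is the noisy binary search of Feige et al. (1994) applied to equality tests on prefixes, and the short list is obtained by the sampling argument of Newman (1991). We combine it with hashing along a tree, as in Wegman and Carter (1981).

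LEMMA 1. *Let $0<\delta<1/2$. For $\alpha,\beta\in\{\pm1\}^\ell$, put $D_i=[\alpha_i\ne\beta_i]$. There are functions $J_1,\dots,J_\ell,J_\infty$ of $(\alpha,\beta)$ with sum $1$, such that $J_j=0$ wherever $D_j=0$ for $j\le\ell$, and such that all the functions*

$$J_1,\dots,J_\ell,J_\infty\qquad\text{and}\qquad D_i\Big(\delta-J_\infty-\sum_{i<j\le\ell}J_j\Big),\quad i=1,\dots,\ell,$$

*are nonnegative and have nonnegative rank at most $\ell^{O(1)}\delta^{-O(\lambda)}$.*

*Proof.* Put $q=\lceil\sqrt{\log\ell}\rceil$, $H=\lceil\log\ell/\log q\rceil$ and $\delta'=\delta/(2H)$. Choose a prime $r\ge q/\delta'$ with $r=O(q/\delta')$. Since $H+q=O(\lambda)$ and $\log r=O(\log\log\ell+\log(1/\delta))$, it suffices to prove the rank bound $r^{O(H+q)}$. The fact above supplies $r^{O(1)}$ protocols of $O(\log r)$ bits that find the first difference of two distinct strings in $\mathbb F_r^q$, with error at most $\delta'$. We let each of them output some position on every input.

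Place the positions from left to right at the leaves of a complete $q$-ary tree of height $H$, padding both strings with equal entries. A *seed* consists of an element $c_a\in\mathbb F_r$ and a protocol $P_a$ from the list, for each height $a=1,\dots,H$. There are $r^{O(H)}$ seeds, and we average over them uniformly.

Each party labels the leaves with its own string, written in zeros and ones. A node of height $a$ whose children have labels $e_1,\dots,e_q$ receives the label $\sum_je_jc_a^{j-1}\in\mathbb F_r$. The parties descend from the root. At height $a$ they run $P_a$ on their two strings of child labels and move to the child it selects. On reaching leaf $j$, they output $j$ if its two labels differ, and $\infty$ otherwise. Let $J_j$ be the probability of output $j$. The descent uses $O(H\log r)$ bits, so the claims about the $J_j$ hold.

Fix $i$ and a seed. Define three kinds of indicators:

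- $F$ indicates that $D_i=1$ and the output exceeds $i$.
- $A_a$ indicates that the ancestor of leaf $i$ at height $a$ has distinct child strings but equal labels.
- $W_a$ indicates that the visited node at height $a$ has distinct child strings and $P_a$ does not select their first difference.

Suppose $F=1$. If some ancestor of leaf $i$ has equal labels, then $A_a=1$ at the lowest such ancestor. Otherwise, call a node *good* if its labels differ and its subtree contains a leaf $j\le i$. The root is good and the final leaf is not. A good internal node has distinct child strings, and its first differing child is good, because the node is either an ancestor of leaf $i$ or lies entirely to its left. So $W_a=1$ at the first step that leaves the good nodes.

The value of $F$, the case that applies and the height $a$ are all determined by the transcript of the descent together with the labels on the visited path and on the path to leaf $i$. These take $O(H\log r)$ bits. Thus $F=\sum_a(F_a+F_a')$ for indicators determined by those bits, with $F_a\le D_iA_a$ and $F_a'\le D_iW_a$. We obtain

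$$\delta D_i-F=\sum_{a=1}^H\Big((D_iA_a-F_a)+(D_iW_a-F_a')+D_i(\delta'-A_a)+D_i(\delta'-W_a)\Big).$$

The first two terms are nonnegative. Each is determined once the child labels of one node are also exchanged, which makes $O((H+q)\log r)$ bits in all.

Average the third term over $c_a$. The child labels involved do not depend on $c_a$, and a nonzero polynomial of degree less than $q$ has fewer than $q$ roots. So the average is nonnegative, and it is determined by $D_i$ and those labels.

Average the fourth term over $P_a$. Neither the visited node at height $a$ nor its child labels depend on $P_a$. So this average is also nonnegative and determined by $O((H+q)\log r)$ bits. Averaging over the remaining parts of the seed completes the proof. $\square$

The next proposition is a smoothed form of the disjunction "either $t$ equals some integer vector $w$ near $k$, or one coordinate of $t$ is far from that of $k$." Its point is that the far terms pay for the errors in the near terms. The proof encodes numbers by repeated reflection, a device of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011). We write $F\preceq G$ when $G-F$ lies in the cone of the family under discussion.

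PROPOSITION 2. *Let $R\ge2$ be even, let $d,L\ge1$ be integers with $dL\le\ell$, and let $T=\{t\in\mathbb Z^d:\|t\|_\infty\le(2^L-1)R/2\}$. There is a family $\Psi$ of at most $\ell^{O(1)}(dR)^{O(d+\lambda)}$ nonnegative functions on $T$ with the following property. For every $k\in T$, the cone of $\Psi$ contains functions $\varphi_w,E_w$, indexed by finitely many $w\in\mathbb Z^d$, and $\varphi_{a\mu}$, indexed by $a\le d$ and $\mu=\pm1$, such that*

$$\sum_w\varphi_w+\sum_{a,\mu}\varphi_{a\mu}=1,\tag{2}$$

$$\pm(t_a-w_a)\varphi_w\preceq E_w\quad\text{for all }a,w,\tag{3}$$

$$\sum_{a,\mu}\big(\mu(t_a-k_a)-R/4\big)\varphi_{a\mu}\succeq R\sum_wE_w.\tag{4}$$

*Proof.* Let $U=(2^L-1)R/2$. Choose an offset $o\in\{U,\dots,U+R-1\}^d$ with $k_a+o_a\equiv R/2\pmod R$ for all $a$. We treat the $R^d$ offsets separately.

For a fixed offset, we regard every expression as a function of $(t,k)$, and we read $F\preceq G$ as saying that $G-F$ has nonnegative rank $\ell^{O(1)}(dR)^{O(d+\lambda)}$. The statement consists of (2) and $O(d(R+1)^d)$ such relations. We can then take $\Psi$ to be the set of all $t$-factors in their factorizations.

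*Reflections.* Consider one coordinate and drop its index. Put $\xi_0=t+o\in[0,2^LR]$ and $h_i=2^{L-i}R$. For $i=1,\dots,L$, define

$$\xi_i=|\xi_{i-1}-h_i|\in[0,h_i],\qquad \alpha_i=\begin{cases}1&\text{if }\xi_{i-1}\ge h_i,\\-1&\text{otherwise.}\end{cases}$$

Define $\eta_i,\beta_i$ in the same way from $\eta_0=k+o$. Every $\eta_i$ is congruent to $R/2$ modulo $R$, so $\eta_i\ge R/2$ and $\eta_L=R/2$.

Let $D_i=[\alpha_i\ne\beta_i]$ and $\chi_i=\beta_1\cdots\beta_i$. We have $\xi_{i-1}-\eta_{i-1}=\beta_i(\xi_i-\eta_i-2D_i\xi_i)$. Iterating gives

$$t-k=\chi_L(\xi_L-R/2)-2\sum_{i\le L}\chi_iD_i\xi_i,\tag{5}$$

$$t-k=-\chi_j(\xi_j+\eta_j)-2\sum_{i<j}\chi_iD_i\xi_i\qquad\text{whenever }D_j=1.\tag{6}$$

We also claim that

$$\sum_{i\ge j}D_i\xi_i\preceq3(\xi_j+\eta_j).\tag{7}$$

For $i>j$, the number $\xi_{i-1}$ is a continuous function of $\xi_j$ and is congruent to $\pm\xi_j$ modulo $2h_i$. It therefore avoids $h_i$ while $\xi_j$ ranges over the real interval $[0,h_i)$. Hence $D_i=0$ if both $\xi_j$ and $\eta_j$ are less than $h_i$. The difference of the two sides of (7) is

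$$
\begin{aligned}
&(1-D_j)\xi_j+\sum_{i>j}\big(h_i[\xi_j\ge h_i]+h_i[\eta_j\ge h_i]-D_i\xi_i\big)\\
&\qquad+\Big(2\xi_j-\sum_{i>j}h_i[\xi_j\ge h_i]\Big)+\Big(3\eta_j-\sum_{i>j}h_i[\eta_j\ge h_i]\Big).
\end{aligned}
$$

Each of these $O(L)$ terms is nonnegative, and each either depends on $k$ through at most two bits or does not depend on $t$. This proves (7).

*The error bound.* Restore the coordinate index. For $c=1,\dots,d$, order the positions $(a,i)$ coordinate by coordinate, with coordinate $c$ first and with $i$ increasing within each coordinate. Apply Lemma 1 to the sign strings in this order, padded to length $\ell$, with $\delta=1/(24d(R+1))$. Call the resulting functions $J^c_{ai}$ and $J^c_\infty$. Let $M^c_{ai}$ be the sum of those that come after position $(a,i)$, including $J^c_\infty$. Define

$$N=\sum_{a,i}D_{ai}\xi_{ai},\qquad E=\frac1d\sum_{c,a,i}D_{ai}\xi_{ai}M^c_{ai},\qquad G=\frac1d\sum_{c,a,i}J^c_{ai}(\xi_{ai}+\eta_{ai}).$$

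Lemma 1 gives $0\preceq E\preceq\delta N$. Because coordinate $c$ comes first in order $c$,

$$\sum_iD_{ci}\xi_{ci}=\sum_iD_{ci}\xi_{ci}M^c_{ci}+\sum_jJ^c_{cj}\sum_{i\ge j}D_{ci}\xi_{ci}.$$

Summing over $c$ and using (7) yields $N\preceq d(E+3G)$. Thus $(1-d\delta)E\preceq3d\delta G$. Since $d\delta\le1/2$,

$$G\succeq4(R+1)E.\tag{8}$$

*The multipliers.* Let $\bar J=\frac1d\sum_cJ^c_\infty$. For each $e\in\{0,\dots,R\}^d$, define $w$ by $w_a=k_a+\chi_{aL}(e_a-R/2)$. Put

$$\varphi_w=\bar J\cdot[\xi_{aL}=e_a\text{ for all }a],\qquad E_w=2N\varphi_w,\qquad \varphi_{a\mu}=\frac1d\sum_c\ \sum_{j:\,\chi_{aj}=-\mu}J^c_{aj}.$$

Then (2) is immediate. Relation (3) follows from (5), as the signs $\chi_{ai}$ depend only on $k$. Since $J^c_{aj}$ vanishes unless $D_{aj}=1$, identity (6) gives $\sum_{a,\mu}\mu(t_a-k_a)\varphi_{a\mu}\succeq G-2E$. Since $\eta_{aj}\ge R/2$, we have $(R/4)\sum_{a,\mu}\varphi_{a\mu}\preceq G/2$. By (8), the left side of (4) therefore dominates

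$$G/2-2E\succeq2RE\succeq2RN\bar J=R\sum_wE_w.\qquad\square$$

We now define the family used in our formulations. Given integers $B,C\ge8$, put $R=2p(C+1)B$ and $L=\lceil\log(u+1)\rceil$. Call $\Pi$ a *$C$-matrix* if it is an integer $d\times p$ matrix, $1\le d\le p$, with entries at most $C$ in absolute value. On $[0,u]^p$ we have $\|\Pi x\|_\infty\le pCu\le(2^L-1)R/2$. Let $\Phi_{B,C}$ consist of $1$ and all functions $\psi(\Pi x)$, where $\Pi$ is a $C$-matrix and $\psi$ belongs to the corresponding family of Proposition 2. Then

$$|\Phi_{B,C}|\le\ell^{O(1)}(pBC)^{O(p^2+\lambda)}.\tag{9}$$

The *width* of a vector $v$ on a set $K$ is $\sup\{v^T(x-x'):x,x'\in K\}$. One factor of $\Phi_{B,C}$ carries out one branching step along directions of bounded width.

PROPOSITION 3. *Let $\Phi=\Phi_{B,C}$, and let $f$ be a value function with minimum $-\gamma<0$. Let $\Pi$ be a $C$-matrix whose rows have width at most $C$ on $\{f\le-\gamma/2\}$. If*

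$$f_w(x)=f(x)+B\gamma\|\Pi x-w\|_1$$

*is $\Phi^j$-certified for every $w\in\mathbb Z^d$, then $f$ is $\Phi^{j+1}$-certified.*

*Proof.* Let $x^*$ minimize $f$. Put $t=\Pi x$, $k=\lfloor\Pi x^*\rfloor$, $\rho=C+1$ and $\kappa=\gamma/(2\rho)$. For $x$ in the domain of $f$, let $\tau=\|\Pi(x-x^*)\|_\infty$.

If $\tau\ge\rho$, then $f>-\gamma/2$ at $x^*+(\rho/\tau)(x-x^*)$, and convexity gives $f(x)\ge-\gamma+\kappa\tau$. If $\tau<\rho$, we use $f(x)\ge-\gamma$. In both cases $f(x)\ge\kappa(\tau-3\rho)$. As $\|t-k\|_\infty\le\tau+1$ and $R\ge16\rho$, each function

$$g_{a\mu}=\kappa\big(\mu(t_a-k_a)-R/4\big)$$

is an affine minorant of $f$.

Let $(\psi_{wi},g_{wi})_i$ certify $f_w$. The minimax theorem, applied to the domain of $f$ and the cube $[-B\gamma,B\gamma]^d$, gives a vector $\nu_{wi}$ in that cube such that $g'_{wi}=g_{wi}-\nu_{wi}^T(t-w)\le f$.

Take the functions of Proposition 2 for the center $k$. Give $g_{a\mu}$ the multiplier $\varphi_{a\mu}$, and give $g'_{wi}$ the multiplier $\varphi_w\psi_{wi}$. These multipliers lie in $\operatorname{cone}(\Phi^{j+1})$ and sum to $1$ by (2). The weighted sum of the minorants is

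$$\sum_w\varphi_w\sum_i\psi_{wi}g_{wi}-\sum_{w,i}\psi_{wi}\,\nu_{wi}^T(t-w)\varphi_w+\sum_{a,\mu}g_{a\mu}\varphi_{a\mu}.$$

The first term lies in $\operatorname{cone}(\Phi^{j+1})$. By (3), the second dominates $-dB\gamma\sum_wE_w$. By (4), the third dominates $\kappa R\sum_wE_w=pB\gamma\sum_wE_w$. Since $d\le p$, the total lies in the cone. $\square$

## 4. Directions of Bounded Width

Branching along thin directions goes back to Lenstra (1983). We need directions that have small coefficients and that together separate a convex set from all integer points. We find them by a quantitative version of the kernel proof of Kronecker's theorem (Bohr and Jessen 1932).

PROPOSITION 4. *For $0<\varepsilon\le1/2$, there is an integer $C(\varepsilon)$ with $\max\{8,1/\varepsilon\}\le C(\varepsilon)\le(p/\varepsilon)^{O(p^2)}$ such that the following holds. Let $K\subset\mathbb R^p$ be non-empty, bounded and convex, with $\|x-\zeta\|_\infty\ge\varepsilon$ for all $x\in K$ and $\zeta\in\mathbb Z^p$. Then there is a $C(\varepsilon)$-matrix $\Pi$, with $d$ rows, such that:*

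*(i) each row has width at most $C(\varepsilon)$ on $K$;*

*(ii) $\|\Pi x-w\|_1\ge1/C(\varepsilon)$ for all $x\in K$ and $w\in\mathbb Z^d$;*

*(iii) the rows form a basis of the lattice of integer vectors in their span, and this span contains every $v\in\mathbb Z^p$ with $\|v\|_\infty\le1/\varepsilon$ and width at most $1$ on $K$.*

*Proof.* Put $V=\lceil(2p/\varepsilon)^4\rceil$, $F=\{-V,\dots,V\}^p$, $\Lambda=64|F|^2$ and $\Gamma=p\cdot p!\,V^p$. All widths are taken on $K$.

We first find a gap among the widths. Let $W_j$ be the span of the members of $F$ of width at most $(\Lambda\Gamma)^j$. These spaces are nested, so $W_j=W_{j+1}$ for some $0\le j\le p$. Put $\rho=\Gamma(\Lambda\Gamma)^j$. A member of $F$ of width at most $\Lambda\rho$ lies in $W_j$. By Cramer's rule, it is a combination of at most $p$ vectors of width at most $(\Lambda\Gamma)^j$, with coefficients at most $p!\,V^p$ in absolute value. So its width is at most $\rho$. Let $F_0$ be the set of members of $F$ of width at most $\rho$. All other members have width greater than $\Lambda\rho$.

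Next consider the kernel

$$S(x)=\prod_{j=1}^p\cos^{2V}(\pi x_j)=\sum_{v\in F}a_v\cos(2\pi v^Tx).$$

By the binomial theorem, the $a_v$ are nonnegative, they sum to $1$, and $a_0$ is the largest. Hence $a_0\ge1/|F|$. On $K$,

$$S(x)\le(1-4\varepsilon^2)^V\le e^{-16p^2\sqrt V}\le\frac1{4|F|}.\tag{10}$$

We claim that for every $x\in K$ there is $v\in F_0$ with $\operatorname{dist}(v^Tx,\mathbb Z)>1/8$. Suppose this fails at $x$. For each $v\in F\setminus F_0$, choose $x^v\in K$ with $|v^T(x^v-x)|\ge\Lambda\rho/2$. With independent uniform variables $\theta_v\in[0,1]$, let

$$x'=x+\frac1{8\rho|F|}\sum_{v\in F\setminus F_0}\theta_v(x^v-x)\in K.$$

For $v\in F_0$ we have $|v^T(x'-x)|\le1/8$, so $\cos(2\pi v^Tx')\ge0$. For $v\notin F_0$, the coefficient of $\theta_v$ in $v^Tx'$ has absolute value at least $\Lambda/(16|F|)=4|F|$. Integrating over $\theta_v$ first gives $|\mathbb E\cos(2\pi v^Tx')|\le1/(4|F|)$. Therefore $\mathbb E\,S(x')\ge3/(4|F|)$, which contradicts (10). This proves the claim, and it also shows that $F_0\ne\{0\}$.

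Choose a maximal linearly independent set $v^1,\dots,v^d$ in $F_0$. By Hermite reduction, the lattice $\mathbb Z^p\cap\operatorname{span}(F_0)$ has a basis whose members are combinations of the $v^i$ with coefficients in $[-1,1]$. Let these be the rows of $\Pi$. Their entries are at most $pV$ in absolute value, and their widths are at most $p\rho$.

Every $v\in F_0$ is an integer combination of the rows, with coefficients at most $p!(pV)^p$ in absolute value. The claim then gives $\|\Pi x-w\|_1\ge1/(8\,p!(pV)^p)$ for all $x\in K$ and $w\in\mathbb Z^d$. Property (iii) holds because $V\ge1/\varepsilon$ and $\rho\ge1$. Finally, $\rho\le\Gamma(\Lambda\Gamma)^p=(p/\varepsilon)^{O(p^2)}$, so $C(\varepsilon)$ can be chosen as stated. $\square$

## 5. Convex Hull Descriptions of Polylogarithmic Size

We can now answer the first question of the introduction. A single branching step suffices.

THEOREM 1. *For all $p$, $u$ and $0<\varepsilon\le1/2$, there is a multiplier family $\Phi$ such that every system (1) with $X\ne\emptyset$ satisfies*

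$$\operatorname{clconv}(X)\subseteq Q(\Phi)\subseteq\operatorname{clconv}(X_\varepsilon),$$

*and $Q(\Phi)$ has a formulation of size*

$$m\,\ell^{O(1)}\,(p/\varepsilon)^{O(p^4+p^2\lambda)}.$$

*In particular, the size is at most $c(p,\varepsilon)\,m\,\ell^{c_0}$, where $c_0$ is an absolute constant and $c(p,\varepsilon)$ depends only on $p$ and $\varepsilon$.*

*Proof.* Take $C=C(\varepsilon)$ and $\Phi=\Phi_{C,C}$. The first size bound follows from (9), and the second follows because $\lambda=o(\log\ell)$.

Let $s$ be affine and nonnegative on $X_\varepsilon$. By Proposition 1, it suffices to certify $f=f_s$, and we may assume that $\min f=-\gamma<0$. The set $K=\{f<0\}$ is non-empty, bounded and convex. It has no point within $\varepsilon$ of $\mathbb Z^p$, since such a point would lift to a point of $X_\varepsilon$ with $s<0$.

Let $\Pi$ be given by Proposition 4. For each integer vector $w$, the function $f+C\gamma\|\Pi x-w\|_1$ is nonnegative on $K$ by (ii), and it is nonnegative off $K$ because $f$ is. Hence it is $\Phi^0$-certified. Since $\{f\le-\gamma/2\}\subseteq K$, property (i) and Proposition 3 show that $f$ is $\Phi$-certified. $\square$

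For the second question, say that $X_L$ is *$\Delta$-rational*, for a positive integer $\Delta$, if two conditions hold:

- The $x$-part of each vertex has a common denominator at most $\Delta$.
- Each edge, bounded or not, has a direction vector whose $x$-part is integral, with entries at most $\Delta$ in absolute value.

The continuous coordinates are unrestricted, and for $p=1$ the second condition is automatic. Every rational $X_L$ is $\Delta$-rational for some $\Delta$. By Cramer's rule, it is enough that $A,b$ be integral and that all subdeterminants of $A$ be at most $\Delta$ in absolute value.

THEOREM 2. *For all $p$, $u$ and $\Delta$, there is a multiplier family $\Phi'$ such that*

$$Q(\Phi')=\operatorname{clconv}(X)$$

*for every system (1) with $X\neq\emptyset$ and $X_L$ $\Delta$-rational. This formulation has size at most $m\,\ell^{O(p)}(2\Delta)^{c_p\lambda}$, where $c_p$ depends only on $p$.*

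*Proof.* Put $C_0=1$. For $j=0,\dots,p$, define

$$\Gamma_j=\Delta\,p!\,(pC_j\Delta)^p,\qquad \varepsilon_j=\frac1{2p\Gamma_j},\qquad C_{j+1}=C(\varepsilon_j).$$

Then $C_j\le1/\varepsilon_j\le C_{j+1}$. Let $C=C_{p+1}$, $B=p\cdot p!\,C^{p+1}$ and $\Phi'=\Phi_{B,C}^{\,p}$. For fixed $p$, both $B$ and $C$ are polynomially bounded in $\Delta$, so (9) gives the size bound.

Let $s$ be affine and nonnegative on $X$. We build a tree of value functions with root $f_s$. A node at depth $j\le p$ has the form

$$f=f_s+\sum_{a=1}^jM_a\|\Pi_ax-w^a\|_1,$$

where $M_a>0$, $\Pi_a$ is a $C_a$-matrix and $w^a$ is integral. If $f\ge0$, the node is a leaf. Otherwise let $\min f=-\gamma<0$ and $K=\{f\le-\gamma/2\}$.

We first show that $K$ is far from $\mathbb Z^p$. Fix $\zeta\in\mathbb Z^p$, and consider on $X_L$ the function

$$s(z)+\sum_{a=1}^jM_a\|\Pi_ax-w^a\|_1+\Gamma_j\gamma\|x-\zeta\|_1.\tag{11}$$

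Fixing the signs inside the norms divides $X_L$ into pointed polyhedra on which (11) is affine and bounded below. So (11) attains its minimum at a vertex $\bar z=(\bar x,\bar y)$ of one of them.

Let $e$ be the dimension of the smallest face of $X_L$ containing $\bar z$. In the affine hull of that face, $\bar z$ is determined by $e$ independent equations $v^Tx=v_0$ with integer data and $\|v\|_\infty\le C_j$. In particular $e\le p$. Write $\bar z$ as a vertex of the face plus a combination of $e$ independent edge directions of the face, scaled as in the definition of $\Delta$-rationality. The coefficients solve a nonsingular integer system with entries at most $pC_j\Delta$ in absolute value. Its right-hand side becomes integral when multiplied by the denominator of that vertex. Hence $\bar x$ has a common denominator at most $\Gamma_j$.

It follows that either $\bar x=\zeta$, in which case $\bar z\in X$, or $\|\bar x-\zeta\|_1\ge1/\Gamma_j$. In both cases (11) is nonnegative at $\bar z$. Thus $f(x)\ge-\Gamma_j\gamma\|x-\zeta\|_1$ for all $x$, and so $\|x-\zeta\|_\infty\ge\varepsilon_j$ on $K$.

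Proposition 4 now gives a $C_{j+1}$-matrix $\Pi_{j+1}$ for $K$. The children of $f$ are the functions $f+B\gamma\|\Pi_{j+1}x-w\|_1$, for all integer vectors $w$.

We next show that $\operatorname{rank}\Pi_{j+1}>\operatorname{rank}\Pi_j$ when $j\ge1$. If the parent of $f$ has minimum $-\gamma'$, then $f\ge-\gamma'+B\gamma'\|\Pi_jx-w^j\|_1$. So $\|\Pi_jx-w^j\|_1<1/B$ on $K$. The rows of $\Pi_j$ therefore have width at most $1$ on $K$, and by (iii) they lie in the row space of $\Pi_{j+1}$.

Suppose the two row spaces were equal. By (iii) for $\Pi_j$ and Cramer's rule, $\Pi_{j+1}=Z\Pi_j$ for an integer matrix $Z$ with entries at most $p!\,C^p$ in absolute value. On $K$ we would then have

$$\|\Pi_{j+1}x-Zw^j\|_1<p\cdot p!\,C^p/B=1/C,$$

contrary to (ii).

Thus $\operatorname{rank}\Pi_{j+1}\ge j+1$, so every node at depth $p$ is a leaf. Applying Proposition 3 from the leaves upward shows that $f_s$ is $\Phi'$-certified. Proposition 1 completes the proof. $\square$

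**Example 1** (cont.) The largest value of $y$ on $X_\varepsilon$ is $\varepsilon$, so Theorem 1 guarantees $y\le\varepsilon$. The subdeterminants of the system are at most $4$ in absolute value, so Theorem 2 with $\Delta=4$ gives $y\le0$. The same two families give these inequalities for every integer translate of the example within $[0,u]^2$.

The bounds on the variables can be removed by the decomposition of Meyer (1974).

COROLLARY 1. *Let $A,b$ be integral, omit the bounds $x_j\le u$ from (1), and assume $X\ne\emptyset$. Let the integer $\Delta\ge1$ bound the absolute subdeterminants of $A$, and define $\ell$ from $u=\Delta(\|b\|_1+n)$. Then some polyhedron between $\operatorname{clconv}(X)$ and $\operatorname{clconv}(X_\varepsilon)$ has a formulation of the size in Theorem 1, and $\operatorname{clconv}(X)$ has a formulation of the size in Theorem 2. For fixed $p$ and $\varepsilon$, the former size is polynomial in the encoding length of $(A,b)$, with an absolute exponent.*

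*Proof.* By Cramer's rule, the vertices of $X_L$ have coordinates at most $\Delta\|b\|_1$, and the recession cone $X_\infty$ of $X_L$ is generated by nonnegative integer vectors with entries at most $\Delta$. Write $z\in X$ as a convex combination of vertices plus a nonnegative combination of at most $n$ generators. Subtracting the integer parts of the latter coefficients leaves a point of $X$ with coordinates at most $u$.

Apply Theorem 1 or 2 to the system with the bounds $x_j\le u$, which is $\Delta$-rational, and add $X_\infty$ to the resulting set. This costs at most $m$ further inequalities, and the sum contains $X$. Adding an integer generator preserves both $X$ and $X_\varepsilon$, so the sum lies in the required closed convex hull. Finally, $\log u$ is polynomial in the encoding length. $\square$

The closest earlier result to Theorem 1 is Theorem 4 of Cevallos et al. (2018), which is also proved by slicing along thin directions. It gives a formulation of size $m(1+p/\delta)^{O(p)}$ whose error in each objective is at most $\delta$ times the range of that objective over $X$. When this range is of order $u$, a constant absolute error requires $\delta$ of order $1/u$, and their bound is then no smaller than that of enumeration. In Theorem 1, the optimal value of every objective lies between its optimal values over $X$ and over $X_\varepsilon$, with a tolerance that does not grow with $u$. Neither error guarantee implies the other, because a tolerance may admit points that are far from $X$.

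## 6. Examples That Require Growth with the Bounds

We turn to the third question. Our examples encode divisibility, and we count formulations in the spirit of Rothvoß (2013). We use Warren's (1968) bound in the form given by Goldberg and Jerrum (1995): $M\ge k$ real polynomials of degree at most $q$ in $k$ variables have at most $(8eqM/k)^k$ sign patterns in $\{-,0,+\}^M$.

THEOREM 3. *For infinitely many $u$, there is a system (1) with $X\neq\emptyset$, integer data, $p=1$ and $m=O(\log\log u)$ such that every formulation of a set $Q$ with $X\subseteq Q\subseteq\operatorname{clconv}(X_{1/4})$ has size*

$$\Omega\big((\log u/\log\log u)^{1/3}\big).$$

*Proof.* Let $u=4^{2^d}$, and let $\mathcal P$ be the set of odd primes up to $2^d$. By the Chebyshev estimates, $N=|\mathcal P|=\Omega(2^d/d)$, and the product of these primes is at most $u$. For an integer $\theta\in[1,u]$, consider

$$x+\sum_{j=0}^{d-1}2^jy_j=\theta,\qquad 0\le y_j\le x\le u\quad(j=0,\dots,d-1),\qquad x\in\mathbb Z .$$

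The point $(\theta,0)$ is feasible. For $\nu\in\mathcal P$, write $\nu-1=\sum_j2^je_j$ in binary, and put $z^\nu=(1,e_0,\dots,e_{d-1})/\nu$. Then $\theta z^\nu$ is a vertex of $X_L$ with $x=\theta/\nu$.

Given $I\subseteq\mathcal P$, use the Chinese remainder theorem to choose $\theta\in[1,u]$ with $\theta\equiv0\pmod\nu$ for $\nu\in I$ and $\theta\equiv(\nu-1)/2\pmod\nu$ for $\nu\in\mathcal P\setminus I$. If $\nu\in I$, then $\theta z^\nu\in X$. If $\nu\notin I$, then $\theta/\nu$ is at distance at least $1/3$ from $\mathbb Z$. In that case the vertex $\theta z^\nu$ is outside the compact set $X_{1/4}\subseteq X_L$, and hence outside its closed convex hull. So any $Q$ as in the statement satisfies

$$z^\nu\in Q/\theta\iff\nu\in I.$$

Suppose that for every $I$ some such $Q$ has a formulation of size $r$, and put $q=r+d+2$. After introducing slack variables and eliminating the other auxiliary variables, we can write

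$$Q/\theta=\{z:\ Gv=g-G'z\text{ for some }v\in\mathbb R^r_+\}$$

with $q$ equations. There are $q^2$ real parameters in $(G,G',g)$.

Whether $z^\nu$ belongs to this set is determined by the signs of the minors of $[\,G\mid g-G'z^\nu\,]$, since these signs decide whether a basic feasible solution exists. Over all $\nu$, the minors are at most $N4^q\le8^q$ polynomials of degree at most $q$ in the parameters. Distinct sets $I$ give distinct sign patterns, so Warren's bound yields $2^N\le2^{O(q^3)}$. Hence some $I$ requires $r=\Omega(N^{1/3})$ for large $d$. As $\log u=2^{d+1}$, the result follows. $\square$

For fixed $p$ and fixed $\varepsilon\le1/4$, Theorems 1 and 3 together show that the worst-case factor by which convexification enlarges a system is $(\log u)^{\Theta(1)}$. We do not know the best exponent. Nor do we know whether the size in Theorem 1 can be made polynomial in $\log u$ and $1/\varepsilon$ simultaneously. The factor $\lambda$ in its exponent comes only from Lemma 1.

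## References

Adams, W. P., H. D. Sherali. 2005. A hierarchy of relaxations leading to the convex hull representation for general discrete optimization problems. *Annals of Operations Research* **140** 21–47.

Balas, E. 1979. Disjunctive programming. *Annals of Discrete Mathematics* **5** 3–51.

Ben-Tal, A., A. Nemirovski. 2001. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* **26** 193–205.

Bhardwaj, A., V. Narayanan. 2026. Split cuts in fixed integer dimensions. arXiv:2611.02169.

Bohr, H., B. Jessen. 1932. One more proof of Kronecker's theorem. *Journal of the London Mathematical Society* **7** 274–275.

Cevallos, A., S. Weltge, R. Zenklusen. 2018. Lifting linear extension complexity bounds to the mixed-integer setting. *Proceedings of SODA 2018*. arXiv:1712.02176.

Chen, B., S. Küçükyavuz, S. Sen. 2011. Finite disjunctive programming characterizations for general mixed-integer linear programs. *Operations Research* **59** 202–210.

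Cook, W., R. Kannan, A. Schrijver. 1990. Chvátal closures for mixed integer programming problems. *Mathematical Programming* **47** 155–174.

Dash, S., N. B. Dobbs, O. Günlük, T. J. Nowicki, G. M. Świrszcz. 2014. Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming. *Mathematical Programming* **145** 483–508.

Del Pia, A., R. Weismantel. 2012. On convergence in mixed integer programming. *Mathematical Programming* **135** 397–412.

Faenza, Y., S. Fiorini, R. Grappe, H. R. Tiwary. 2015. Extended formulations, nonnegative factorizations, and randomized communication protocols. *Mathematical Programming* **153** 75–94.

Feige, U., P. Raghavan, D. Peleg, E. Upfal. 1994. Computing with noisy information. *SIAM Journal on Computing* **23** 1001–1018.

Goldberg, P. W., M. R. Jerrum. 1995. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **18** 131–148.

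Hildebrand, R., T. Oertel, R. Weismantel. 2015. Note on the complexity of the mixed-integer hull of a polyhedron. *Operations Research Letters* **43** 279–282.

Jörg, M. 2007. k-disjunctive cuts and a finite cutting plane algorithm for general mixed integer linear programs. arXiv:0707.3945.

Kaibel, V., K. Pashkovich. 2011. Constructing extended formulations from reflection relations. *Proceedings of IPCO 2011*, 287–300.

Lenstra, H. W. 1983. Integer programming with a fixed number of variables. *Mathematics of Operations Research* **8** 538–548.

Meyer, R. R. 1974. On the existence of optimal solutions to integer and mixed-integer programming problems. *Mathematical Programming* **7** 223–235.

Newman, I. 1991. Private vs. common random bits in communication complexity. *Information Processing Letters* **39** 67–71.

Rothvoß, T. 2013. Some 0/1 polytopes need exponential size extended formulations. *Mathematical Programming* **142** 255–268.

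Sherali, H. D., W. P. Adams. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics* **3** 411–430.

Warren, H. E. 1968. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society* **133** 167–178.

Wegman, M. N., J. L. Carter. 1981. New hash functions and their use in authentication and set equality. *Journal of Computer and System Sciences* **22** 265–279.

Yannakakis, M. 1991. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* **43** 441–466.
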